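# A wide neighborhood arc-search algorithm for monotone linear complementarity problems with an iteration bound that adapts to the Newton matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** To each strictly feasible point of a monotone linear complementarity problem of order $n$ we attach a coupling number $\rho\le n+1$. It is $O(r)$ whenever the scaled inverse Newton matrix is within spectral distance $r/n$ of a diagonal matrix plus a matrix of rank $r\ge1$. Fix $\gamma\in(0,\frac12)$. We give a deterministic arc-search algorithm which, from any point of the wide neighborhood $N_\infty^-(\gamma)$, halves the complementarity gap in $O(\min\{\sqrt n,\sqrt\rho\,\ln^5n\})$ iterations without leaving that neighborhood. Here $\rho$ is evaluated only at the point where the halving starts. The algorithm needs neither symmetry nor a given decomposition of the matrix. Its bound is never of larger order than the classical $\sqrt n$ bound, and it is polynomially smaller when $\rho\le n^{1-a}$ for a fixed $a>0$.

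**Keywords.** Interior-point algorithm; Arc-search; Wide neighborhood; Leverage score; Linear complementarity problem.

**2020 Mathematics Subject Classification.** 90C33, 90C51.

## 1. Introduction

Since the work of Kojima, Mizuno and Yoshise [1], the reference bound for interior-point methods (IPMs) on the monotone linear complementarity problem (LCP) has been $O(\sqrt nL)$ iterations. Throughout, $L=\lceil\log_2((x^0)^Ts^0/\varepsilon)\rceil$, where $(x^0,s^0)$ is the starting point and $\varepsilon<(x^0)^Ts^0$ is the required gap.

Yang [2] proposed moving along ellipses instead of straight lines. Yuan, Zhang and Huang [3] used these ellipses for the monotone LCP in the wide neighborhood $N_\infty^-(\gamma)$, and their main theorem gives $O(nL)$ iterations. The order $\sqrt nL$ is reached in wide neighborhoods by Ai and Zhang [4], by Potra [5] with higher-order directions, and by Pirhaji et al. [6] with ellipses. Ma, Végh and Vladu [7] recently improved the dependence on the handicap for sufficient matrices, but their bound for monotone matrices is again $O(\sqrt nL)$.

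Smaller bounds are known for special problems. Lee and Sidford [8] replace $n$ by the rank of the constraint matrix in linear programming, up to logarithmic factors, and Song and Zhang [9] give a semidefinite analogue. Vladu [10] obtains the exponent $1/3$ for problems defined by symmetric M-matrices. For projective LCPs of low rank, Gordon [11] reduces the cost of an iteration but keeps $\sqrt n$ iterations per digit. Jiang, Kyng and Zöcklein [12] solve linear programs in logarithmically many outer iterations. Each of theirs runs a randomized coordinate method on a nonlinear equation, whereas we count Newton-type steps, as [3] does.

We replace $n$ by a number $\rho(x,s)\le n+1$ that is defined at every strictly feasible point of every monotone LCP (Definition 2.1). For fixed $\gamma\in(0,\frac12)$ and a start in $N_\infty^-(\gamma)$, our algorithm runs in at most $L$ phases. A phase that begins at $(\bar x,\bar s)$ takes
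$$O\big(\min\{\sqrt n,\ \sqrt{\rho(\bar x,\bar s)}\,\ln^5n\}\big)\tag{1.1}$$
iterations (Theorem 4.7). We keep the neighborhood, the Newton matrix and the form of the ellipse used in [3], and an iteration still costs $O(n^3)$ operations.

The number $\rho$ is small for diagonal plus low-rank matrices, but low rank is not necessary. It is also small under suitable spectral decay. For an arbitrary dense monotone matrix with a feasible complementary basis, it is small once the gap is small compared with all but a few basic variables. When $\rho$ has order $n$, the bound (1.1) improves on [3] but only matches [4, 5, 6]. We do not lower the worst-case exponent $1/2$.

Several tools are borrowed. Following a sequence of targets goes back to Jansen et al. [13]. Leverage-score weights and a norm mixing $\ell_2$ with $\ell_\infty$ come from [8] and its primal-dual form [14], and ridge leverage scores come from [15]. The identities in Lemma 2.2 are classical facts on linear fractional maps, and (4.5) is the usual consequence of monotonicity.

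The new ingredient is the weight function (3.2). During a phase, the a priori bound on the change of a ratio $x_i/s_i$ is a factor of order $n^2$, so an error of size $r/n$ in the inverse Newton matrix cannot be neglected. Our weights follow the growth of this error, and monotonicity bounds their sum.

Section 2 introduces the arcs and the coupling number. Section 3 states the algorithm and Section 4 proves its iteration bound. Section 5 estimates $\rho$ for three classes of problems, and Section 6 concludes.

Products, quotients, functions and inequalities of vectors are componentwise, and $e$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The $i$th row of $A$ is $A_{i\cdot}$, and $\sigma_j(A)$ is its $j$th largest singular value, taken to be zero beyond the rank. Arithmetic and elementary functions are exact, and $n\ge2$.

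## 2. The ellipsoidal arcs and the coupling number

We consider the problem
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0,\tag{2.1}$$
where $M\in\mathbf R^{n\times n}$ is monotone, that is, $u^TMu\ge0$ for all $u$. Let $\mathscr F^0=\{(x,s)>0:s=Mx+q\}$. For $\gamma\in(0,\frac12)$ put
$$\mathcal C=\{w\ge0:\min w\ge\gamma e^Tw/n\},\qquad N_\infty^-(\gamma)=\{(x,s)\in\mathscr F^0:xs\in\mathcal C\}.$$
The set $\mathcal C$ is a convex cone. At a point $(x,s)\in\mathscr F^0$ we write $w=xs$ and $v=\sqrt w$.

Given a target $t>0$, solve
$$M\dot x=\dot s,\quad s\dot x+x\dot s=w-t;\qquad M\ddot x=\ddot s,\quad s\ddot x+x\ddot s=-2\dot x\dot s.\tag{2.2}$$
For $\alpha\in[0,\frac\pi2]$, the arc toward $t$ is
$$(x(\alpha),s(\alpha))=(x,s)-\sin\alpha\,(\dot x,\dot s)+(1-\cos\alpha)(\ddot x,\ddot s).$$
In [3] the target is a multiple of $e$. The arc satisfies $s(\alpha)=Mx(\alpha)+q$, and multiplying out gives
$$x(\alpha)s(\alpha)=(1-\sin\alpha)w+\sin\alpha\,t+\chi(\alpha),\tag{2.3}$$
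where
$$\chi(\alpha)=(1-\cos\alpha)^2(\ddot x\ddot s-\dot x\dot s)-\sin\alpha\,(1-\cos\alpha)(\dot x\ddot s+\ddot x\dot s).$$

Let $D=\operatorname{diag}\sqrt{x/s}$ and
$$Q(x,s)=2(I+DMD)^{-1}-I.$$
If $\Delta s=M\Delta x$, the scaled directions $a=D^{-1}\Delta x=v\Delta x/x$ and $b=D\Delta s=v\Delta s/s$ satisfy $b=DMDa$. Hence
$$a-b=Q(x,s)(a+b).\tag{2.4}$$
Since $a^Tb\ge0$, we have $\|Q(x,s)\|\le1$.

**Definition 2.1.** The *coupling number* of $(x,s)\in\mathscr F^0$ is
$$\rho(x,s)=1+\inf\{\operatorname{rank}Y+n\|R\|:\ Q(x,s)=\Lambda+Y+R,\ \Lambda\text{ diagonal}\}.$$

Taking $\Lambda=Y=0$ shows that $\rho\le n+1$. The algorithm will not compute this infimum.

The next lemma describes how $Q$ depends on the point. For $y\in\mathbf R^n$ let $C=\operatorname{diag}\cosh(y/2)$ and $S=\operatorname{diag}\sinh(y/2)$. If $\|N\|\le1$, then $C-SN$ and $C-NS$ are invertible, and we set
$$N[y]=(CN-S)(C-SN)^{-1},\qquad F=(C-NS)^{-1}.$$

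**Lemma 2.2.** *Let $\|N\|\le1$ and $\|\tilde N\|\le1$.*

1. *If $\tilde x/\tilde s=\exp(y)\,x/s$, then $Q(\tilde x,\tilde s)=Q(x,s)[y]$.*
2. *We have $\|N[y]\|\le1$. If $\|N\|\le1-\delta$ with $0<\delta\le1$, then $\|(C-SN)^{-1}\|\le\delta^{-1/2}$.*
3. *We have $F=C+N[y]S$ and $N[y]-\tilde N[y]=F(N-\tilde N)(C-S\tilde N)^{-1}$.*
4. *Along a smooth curve $y$, with $\Delta=\operatorname{diag}(y')$,*
$$2F'=N[y]\Delta F,\qquad 2N[y]'=N[y]\Delta N[y]-\Delta.$$

*Proof.* Rescaling replaces $(a,b)$ by $(\exp(-y/2)a,\exp(y/2)b)$. By (2.4), the new sum is $(C-SQ)(a+b)$ and the new difference is $(CQ-S)(a+b)$. This proves (1).

From $C^2-S^2=I$ we get
$$\|(C-SN)f\|^2-\|(CN-S)f\|^2=\|f\|^2-\|Nf\|^2,$$
which gives (2). We also get
$$(NC-S)(C-S\tilde N)-(C-NS)(C\tilde N-S)=N-\tilde N.$$
For $\tilde N=N$ this shows that $N[y]=F(NC-S)$, and therefore $(C-NS)(C+N[y]S)=I$. For general $\tilde N$ it gives the second formula in (3). To obtain (4), differentiate $F$ and $F(NC-S)$, using $2C'=S\Delta$ and $2S'=C\Delta$. □

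## 3. The arc-search interior-point algorithm

Let a phase begin at $(\bar x,\bar s)\in N_\infty^-(\gamma)$. Put $\bar w=\bar x\bar s$, $\mu=e^T\bar w/n$ and $\bar Q=Q(\bar x,\bar s)$. These data stay fixed during the phase.

Let $\ell=\lceil\log_2n\rceil$. For $1\le j\le\ell$, let $\Sigma_j$ be diagonal, with $i$th entry $1$ or $-1$ according as the $j$th binary digit of $i-1$ is $0$ or $1$. Define
$$B_j=\tfrac12(\bar Q+\Sigma_j\bar Q\Sigma_j),\qquad E=\ell^{-1/2}[\bar Q-B_1,\dots,\bar Q-B_\ell]\in\mathbf R^{n\times n\ell}.$$
Let $r$ be the least integer in $[1,n]$ with $\sigma_{r+1}(E)\le r/n$, and set
$$\delta=r/n,\qquad N_j=(1-\delta)B_j,\qquad U=(\ell\delta)^{-1/2}[\bar Q-N_1,\dots,\bar Q-N_\ell].$$
For $y\in\mathbf R^n$, with $C$ and $S$ as in Section 2, let
$$T=(C-\bar QS)^{-1}U,\qquad \Pi=I-(I+TT^T)^{-1}.\tag{3.1}$$
Denote the diagonal of $\Pi$ by $\pi(y)$, and put $\psi(y)=\min\{e,\delta\exp|y|\}$. The weight function is
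$$g(y)=\bar w+\mu e+c\,\big(\psi(y)+\pi(y)\big),\qquad c=\frac{\gamma\mu}{200^2\,\delta}.\tag{3.2}$$

There are two rules for choosing the target at step $p=0,1,\dots$ of the phase.

**Rule A.** Put
$$\beta=\frac1{256\ln(14n/\gamma)}<10^{-3},\qquad K=\frac{800}{\beta}\sqrt{\frac{3\ell r}{\gamma}},\qquad h=\frac{\beta^2}K,$$
$$P_0=\Big\lceil\frac1h\ln\frac{3nK^2}{\gamma\beta^2}\Big\rceil,\qquad P_A=P_0+\Big\lceil\frac{\ln8}h\Big\rceil.$$
At step $p$ let $\nu=\exp(-h|p-P_0|)$. Let $\tau=1$ if $p\le P_0$, and $\tau=\nu$ otherwise. If $(x,s)$ is the current point, the target is
$$t=\tau\bar w+\nu\,g\big((1-32\beta)z\big),\qquad z=\ln\frac{x\bar s}{s\bar x}.\tag{3.3}$$
Thus the weights are first switched on gradually, and then the whole target is scaled down.

**Rule B.** Put $P_B=\lceil14000\sqrt{n/\gamma}\rceil$ and $\theta_p=(p+1)/P_B$. The target is
$$t=(1-\theta_p^2)^2\bar w+\theta_p^2\mu e/3.$$
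This is an ordinary short-step rule, included as a safeguard.

> **Algorithm 1.**
>
> **Input:** $\varepsilon>0$, $\gamma\in(0,\frac12)$ and $(x,s)=(x^0,s^0)\in N_\infty^-(\gamma)$.
>
> **While** $x^Ts>\varepsilon$, perform the following phase.
>
> **Step 1.** Set $(\bar x,\bar s)=(x,s)$ and compute $r,U,P_A,P_B$. Select Rule A if $P_A\le P_B$, and Rule B otherwise.
>
> **Step 2.** For $p=0,\dots,\min\{P_A,P_B\}-1$, form the target, solve (2.2), and replace $(x,s)$ by $(x(\frac\pi2),s(\frac\pi2))$.

An iteration solves two systems with one Newton matrix. Under Rule A it also evaluates $\pi$ from
$$\Pi=I-A^T(AA^T+UU^T)^{-1}A,\qquad A=C-\bar QS.$$
It therefore costs $O(n^3)$ operations and has no inner loop. Step 1 costs $O(n^3\ln n)$ operations, since $r$ can be found by bisection from the inertia of $EE^T-(r/n)^2I$.

**Lemma 3.1.** *We have $r\le(\ell+1)\rho(\bar x,\bar s)$.*

*Proof.* If $\bar Q=\Lambda+Y+R$ with $\Lambda$ diagonal, then
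$$\bar Q-B_j=\tfrac12(Y-\Sigma_jY\Sigma_j)+\tfrac12(R-\Sigma_jR\Sigma_j).$$
The columns of the first terms lie in the span of the columns of $Y,\Sigma_1Y,\dots,\Sigma_\ell Y$. Hence $\sigma_{m+1}(E)\le\|R\|$ whenever $m\ge(\ell+1)\operatorname{rank}Y$. It follows that $r\le\max\{1,(\ell+1)\operatorname{rank}Y,\lceil n\|R\|\rceil\}$. Now take the infimum over all decompositions. □

We call a norm *monotone* if $|f|\le|\tilde f|$ implies $\|f\|_*\le\|\tilde f\|_*$. We also note that $|\ln u|\le|u-1|/\sqrt u$ for $u>0$, so
$$0<d\le t\ \text{ and }\ |t-w|\le\beta v\sqrt d\quad\text{imply}\quad \exp(-\beta)w\le t\le\exp(\beta)w.\tag{3.4}$$

**Lemma 3.2.** *Let $0<\beta\le10^{-3}$, $(x,s)\in N_\infty^-(\gamma)$ and $Q=Q(x,s)$. Let $d>0$ satisfy $t-d\in\mathcal C$ and $\min d\ge\frac65\gamma e^Td/n$. Let $\|\cdot\|_*$ be a monotone norm such that*
$$|f|\le\|f\|_*\sqrt d,\qquad \|Qf\|_*\le(1+\beta)\|f\|_*\qquad\text{for all }f.$$
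*If $\|(t-w)/v\|_*\le\beta$, then the whole arc toward $t$ lies in $N_\infty^-(\gamma)$. Its end point $(x^+,s^+)$ satisfies*
$$|w^+-t|\le2\beta^2d,\qquad \|(w^+-t)/v\|_*\le2\beta^2,\qquad v^+\ge(1-1.01\beta)v,$$
$$\Big\|v\ln\frac{x^+s}{s^+x}\Big\|_*\le\beta+5.1\beta^2.$$

*Proof.* Let $f=(t-w)/v$, and let $(a_1,b_1)$ and $(a_2,b_2)$ be the scaled versions of $(\dot x,\dot s)$ and $(\ddot x,\ddot s)$. Then $a_1+b_1=-f$ and $a_2+b_2=-2a_1b_1/v$. By (3.4), $\|u/v\|_\infty\le\exp(\beta/2)\|u\|_*$ for every $u$. Together with (2.4), this gives
$$\|a_1\|_*,\ \|b_1\|_*\le(1+\beta/2)\beta,\qquad \|a_2\|_*,\ \|b_2\|_*,\ \|a_2-b_2\|_*\le2.01\beta^2.$$
Put $\hat a=|a_1|+|a_2|$ and $\hat b=|b_1|+|b_2|$. Each of $\|\hat a\|_*$, $\|\hat b\|_*$, $\|\hat a/v\|_\infty$ and $\|\hat b/v\|_\infty$ is at most $1.01\beta$. Therefore $(x(\alpha),s(\alpha))\ge(1-1.01\beta)(x,s)>0$.

Since $1-\cos\alpha\le\sin\alpha$, we have $|\chi(\alpha)|\le\sin\alpha\,\hat a\hat b$. Moreover $\hat a\hat b\le2\beta^2d$ and $\|\hat a\hat b/v\|_*\le2\beta^2$. This proves the first three estimates. By (2.3),
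$$x(\alpha)s(\alpha)=(1-\sin\alpha)w+\sin\alpha\,\big((t-d)+\tilde d\big),\qquad|\tilde d-d|\le2\beta^2d.$$
The assumption on $\min d$ puts $\tilde d$ in $\mathcal C$, so the arc lies in $N_\infty^-(\gamma)$.

Finally, $|\ln(1+u)-u|\le u^2$ for $|u|\le\frac12$. Hence
$$\Big|v\ln\frac{x^+s}{s^+x}-Qf-(a_2-b_2)\Big|\le\frac{\hat a^2+\hat b^2}{v},$$
which gives the last estimate. □

## 4. The complexity analysis

Lemmas 4.1–4.5 concern Rule A. We first show that $\pi$ controls the interaction between coordinates. Let $\omega_i(y)$ be the Euclidean norm of row $i$ of $\bar Q[y]$ with its diagonal entry deleted.

**Lemma 4.1.** *For all $y,\tilde y\in\mathbf R^n$,*
$$\omega_i(y)^2\le5\ell\,\pi_i(y),\qquad \omega_i(\tilde y)\le\exp(\|\tilde y-y\|_\infty)\,\omega_i(y).$$

*Proof.* Let
$$W=\ell^{-1/2}\big[\bar Q[y]-N_1[y],\dots,\bar Q[y]-N_\ell[y]\big].$$
By Lemma 2.2, $\|W\|\le2$ and $W=T\Gamma$, where $\Gamma$ is block diagonal with blocks $\sqrt\delta\,(C-SN_j)^{-1}$. Since $\|N_j\|\le1-\delta$, we have $\|\Gamma\|\le1$. Using $(I-\Pi)TT^T=\Pi$ and the Cauchy–Schwarz inequality, we obtain for every $u$
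$$\|W^Tu\|\le2\|\Pi u\|+\|T^T(I-\Pi)u\|\le\sqrt{5\,u^T\Pi u}.$$
The matrix $N_j$ commutes with $\Sigma_j$, and hence so does $N_j[y]$. Its $(i,m)$ entry therefore vanishes when $i-1$ and $m-1$ differ in the $j$th binary digit. Distinct indices differ in some digit, so $\omega_i^2\le\ell\|W_{i\cdot}\|^2\le5\ell\pi_i$.

For the second claim, move along the segment from $y$ to $\tilde y$, and let $Q$ be the corresponding value of $\bar Q[\cdot]$. Let $o$ be row $i$ of $Q$ without its diagonal entry. Lemma 2.2(4) gives $2o'=Q_{ii}y_i'\,o+oH$, where $H$ is $\Delta Q$ with row and column $i$ deleted. Thus $\|o'\|\le\|y'\|_\infty\|o\|$, and Grönwall's inequality applies. □

Put $\lambda=\frac4\beta\sqrt{\ell/c}$, so that $K=\lambda\sqrt{3n\mu}$. For a vector $g>0$ define the monotone norm
$$\|f\|_g=\max\{\|f/\sqrt g\|_\infty,\ \lambda\|f\|\}.$$
In this norm the weight function is almost nonexpansive.

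**Lemma 4.2.** *Let $g=g(y)$ and $g^+=g(y^+)$, and suppose that $\zeta=\|\sqrt g\,(y^+-y)\|_g\le\beta$. Then*
$$\exp(-2\zeta)g\le g^+\le\exp(2\zeta)g,\qquad \|(g^+-g)/\sqrt g\|_g\le\exp(4\beta)\,\zeta.$$

*Proof.* We first estimate the derivative at an arbitrary point of the segment from $y$ to $y^+$. Until (4.1), all quantities are evaluated at that point, and $Q$ is the value of $\bar Q[\cdot]$ there.

The matrix
$$V=\begin{bmatrix}T\\ I\end{bmatrix}(I+T^TT)^{-1/2}$$
has orthonormal columns. Its first $n$ rows form a matrix $V_0$ with $V_0V_0^T=\Pi$. By Lemma 2.2(4), $2T'=Q\Delta T$. Differentiating the orthogonal projection $VV^T$ therefore gives
$$2(VV^T)'=ZV^T+VZ^T,\qquad Z=(I-VV^T)\begin{bmatrix}Q\Delta V_0\\0\end{bmatrix}.$$
Consequently
$$|\pi_i'|\le\sqrt{\pi_i}\,\|Z_{i\cdot}\|,\qquad \|Z\|_F\le\|\Delta V_0\|_F=\|\sqrt\pi\,y'\|.$$
Separating the diagonal entry of $Q$ and using Lemma 4.1, we also have, for $i\le n$,
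$$\|Z_{i\cdot}\|\le\sqrt{\pi_i}\,|y_i'|+(\omega_i+\sqrt{\pi_i})\|\sqrt\pi\,y'\|\le\sqrt{\pi_i}\,\big(|y_i'|+4\sqrt\ell\,\|\sqrt\pi\,y'\|\big).$$
Except at finitely many points, $|\psi_i'|\le\psi_i|y_i'|$. Since $g\ge c(\psi+\pi)$, it follows that
$$\frac{|g_i'|}{g_i}\le|y_i'|+\beta\lambda\|\sqrt g\,y'\|,\qquad \sum_i\frac{(g_i')^2}{g_i}\le c\sum_i\big(\psi_i(y_i')^2+\|Z_{i\cdot}\|^2\big)\le\|\sqrt g\,y'\|^2.$$
These two estimates give
$$\|g'/\sqrt g\|_g\le(1+\beta)\|\sqrt g\,y'\|_g.\tag{4.1}$$

Now let $g=g(y)$ again, parametrize the segment by $[0,1]$, and denote the moving weight by $\tilde g$. We may assume $\zeta>0$. As long as $\|\ln(\tilde g/g)\|_\infty\le2\zeta$, the right side of (4.1) is at most $(1+\beta)\exp(\zeta)\zeta<2\zeta$. The left side bounds $\|\tilde g'/\tilde g\|_\infty$, so the condition holds on all of $[0,1]$. Changing from $\tilde g$ to $g$ on the left costs at most a factor $\exp(2\zeta)$. Hence $\|\tilde g'/\sqrt g\|_g\le(1+\beta)\exp(3\zeta)\zeta$, and integration finishes the proof. □

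The next two lemmas bound the sum of the weights.

**Lemma 4.3.** *For every $y$, we have $e^T\pi(y)\le r+4e^T\psi(y)$.*

*Proof.* We have $U=\delta^{-1/2}E+\delta^{1/2}\ell^{-1/2}[B_1,\dots,B_\ell]$ and $\sigma_{r+1}(E)\le\delta$. Thus $U=U_1+U_2$ with $\operatorname{rank}U_1\le r$ and $\|U_2\|\le2\sqrt\delta$.

Let $J=\{i:\psi_i=1\}$, and let $I_J$ be the coordinate projection onto $J$. With $F=(C-\bar QS)^{-1}$, write
$$T=(FU_1+FI_JU_2)+F(I-I_J)U_2.$$
The first term has rank at most $r+|J|$. By Lemma 2.2(3), column $i$ of $F$ has norm at most $\exp(|y_i|/2)$. The squared Frobenius norm of the second term is therefore at most $4\sum_{i\notin J}\psi_i$. The Eckart–Young theorem now gives
$$\operatorname{tr}\Pi\le\sum_j\min\{1,\sigma_j(T)^2\}\le r+|J|+4\sum_{i\notin J}\psi_i.\qquad\square$$

At a step of Rule A, write
$$y=(1-32\beta)z,\qquad g=g(y),\qquad d=\nu g,\qquad \|f\|_*=\|f\|_g/\sqrt\nu.$$
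Then $|f|\le\|f\|_*\sqrt d$. For $0\le p\le P_A$ we have $\nu\le\tau\le1$ and $\tau\ge1/8.1$. We shall maintain the invariant
$$(x,s)\in N_\infty^-(\gamma),\qquad\|(t-w)/v\|_*\le\beta.\tag{4.2}$$

**Lemma 4.4.** *If (4.2) holds at a step $p\le P_A$, then*
$$e^Tg\le\tfrac52n\mu,\qquad\|z-y\|_\infty\le\tfrac14.\tag{4.3}$$

*Proof.* Put $G=e^Tg\ge n\mu$. By (4.2), $|v-\sqrt t|\le\beta\sqrt d$. Also $0\le\sqrt t-\sqrt{\tau\bar w}\le\sqrt d$. Hence
$$\|v-\sqrt{\bar w}\|\le(1+\beta)\sqrt{\nu G}+(1-\sqrt\tau)\sqrt G.$$
Either $\tau=1$, or $\tau=\nu\ge1/8.1$. In both cases
$$\|v-\sqrt{\bar w}\|^2\le3\sqrt\nu\,G.\tag{4.4}$$
The monotonicity inequality $(x-\bar x)^T(s-\bar s)\ge0$ can be written as
$$\sum_i\sqrt{w_i\bar w_i}\,\big(2\cosh(z_i/2)-2\big)\le\|v-\sqrt{\bar w}\|^2.\tag{4.5}$$

Let $J=\{i:\exp(|z_i|/2)\ge4\}$ and $\psi=\psi(y)$. For $i\in J$,
$$2\cosh(z_i/2)-2\ge\tfrac12\exp(|z_i|/2)\ge\tfrac12\sqrt{\psi_i/\delta}.$$
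By (3.4), $w_i\ge\exp(-\beta)\nu c\psi_i$, while $\bar w_i\ge\gamma\mu=200^2c\delta$. So for $i\in J$ the $i$th term of (4.5) is at least $99\sqrt\nu\,c\psi_i$. Together with (4.4), this gives $c\sum_{i\in J}\psi_i\le G/33$.

For $i\notin J$ we have $\psi_i\le16\delta$. Lemma 4.3 now yields
$$G\le2n\mu+cr+5c\,e^T\psi\le2n\mu+81cr+\tfrac5{33}G.$$
Since $cr=\gamma n\mu/40000$, the first claim follows.

Monotonicity and (3.4) also give
$$\sqrt{w_i\bar w_i}\exp(|z_i|/2)\le e^Tw+e^T\bar w\le4.6\,n\mu.$$
Here $w_i\ge\exp(-\beta)\tau\gamma\mu\ge\gamma\mu/9$. Thus $\|z\|_\infty\le2\ln(14n/\gamma)$, and $\|z-y\|_\infty=32\beta\|z\|_\infty\le\frac14$. □

**Lemma 4.5.** *Under Rule A, all arcs lie in $N_\infty^-(\gamma)$, and the gap after $P_A$ steps is at most $n\mu/2$.*

*Proof.* We prove (4.2) for $0\le p\le P_A$ by induction.

At $p=0$ we have $z=0$ and $t-w=d$. Lemma 4.3 gives $e^Tg\le2n\mu+6cr\le3n\mu$. Hence $\|\sqrt d\|_*\le K$ and $\sqrt d/v\le\sqrt{3n\nu/\gamma}\,e$. By the choice of $P_0$,
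$$\|d/v\|_*\le K\sqrt{3n\nu/\gamma}\le\beta.$$

Assume (4.2) at a step $p<P_A$. By (4.3), $\|\sqrt d\|_*\le K$ and
$$\min g\ge(1+\gamma)\mu\ge3\gamma\mu\ge\tfrac65\gamma e^Tg/n.$$
Moreover $Q=Q(x,s)=\bar Q[z]$. Lemma 4.1 and (4.3) give
$$\omega_i(z)\le\exp(\tfrac14)\sqrt{5\ell\pi_i(y)}\le\beta\lambda\sqrt{g_i}.$$
Since $|(Qf)_i|\le|f_i|+\omega_i(z)\|f\|$ and $\|Q\|\le1$, we obtain $\|Qf\|_*\le(1+\beta)\|f\|_*$. Thus Lemma 3.2 applies, and the arc lies in $N_\infty^-(\gamma)$.

Mark the quantities of step $p+1$ by a plus sign. By Lemma 3.2 and (3.4),
$$\begin{aligned}\zeta=\|\sqrt g\,(y^+-y)\|_g&=(1-32\beta)\|\sqrt d\,(z^+-z)\|_*\\&\le(1-32\beta)\exp(\beta/2)(1+5.1\beta)\beta\le\exp(-26\beta)\beta.\end{aligned}$$
Lemma 4.2 then gives
$$\|\nu(g^+-g)/\sqrt d\|_*\le\exp(-22\beta)\beta\le\beta-21\beta^2.$$
The target changes by
$$t^+-t=(\tau^+-\tau)\bar w+(\nu^+-\nu)g^++\nu(g^+-g).$$
The first term vanishes for $p<P_0$. For $p\ge P_0$ it is at most $hd$ in absolute value, because then $\tau\bar w\le d$. The second term is at most $2hd$ in absolute value. As $3hK=3\beta^2$, we get $\|(t^+-t)/\sqrt d\|_*\le\beta-18\beta^2$. Therefore
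$$\|(t^+-w^+)/v\|_*\le\exp(\beta/2)(\beta-18\beta^2)+2\beta^2\le\beta-15\beta^2.$$
Replacing $v$ by $v^+$, and the norm by that of step $p+1$, costs at most the factor
$$(1-1.01\beta)^{-1}\exp(\zeta+h/2)\le\exp(3\beta).$$
So (4.2) holds at step $p+1$.

At $p=P_A$ we have $\tau=\nu\le\frac18$. By (3.4) and (4.3), $e^Tw\le\frac7{16}\exp(\beta)\,n\mu\le n\mu/2$. □

**Lemma 4.6.** *Under Rule B, all arcs lie in $N_\infty^-(\gamma)$, and the gap after $P_B$ steps is at most $n\mu/2$.*

*Proof.* We apply Lemma 3.2 with $\beta=10^{-3}$, $d=\theta_p^2\mu e/3$ and $\|f\|_*=\|f\|/(\theta_p\sqrt{\mu/3})$. Only the condition on $(t-w)/v$ needs checking.

Let $t(u)=(1-u)^2\bar w+u\mu e/3$ for $0\le u\le1$. Then $t(u)\ge\gamma\mu e/2$, and
$$\Big\|\frac{\mathrm d}{\mathrm du}\sqrt{t(u)}\Big\|\le\|\sqrt{\bar w}\|+\Big\|\frac{\mu e}{6\sqrt{t(u)}}\Big\|\le\sqrt{n\mu/\gamma}.$$
Let $t^-=t(\theta_{p-1}^2)$, where $\theta_{-1}=0$. Since $\theta_p^2-\theta_{p-1}^2\le2\theta_p/P_B$, we have $\|\sqrt t-\sqrt{t^-}\|_*\le\beta/4$.

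We also have $\|\sqrt{t^-}-v\|_*\le3\beta^2$. This is trivial for $p=0$. For $p>0$ it follows from Lemma 3.2 at the preceding step, whose norm dominates the present one.

Thus $\|\sqrt t-v\|_*\le\beta/3$. This implies $\sqrt t\le2v$, so $\|(t-w)/v\|_*\le3\|\sqrt t-v\|_*\le\beta$. The last target is $\mu e/3$, so the final gap is at most $(1+2\beta^2)n\mu/3$. □

We can now prove the main result.

**Theorem 4.7.** *Let $M$ be monotone, $n\ge2$, $\gamma\in(0,\frac12)$, $(x^0,s^0)\in N_\infty^-(\gamma)$ and $0<\varepsilon<(x^0)^Ts^0$. All arcs of Algorithm 1 lie in $N_\infty^-(\gamma)$, and each phase reduces the gap by a factor of at least two. The algorithm stops with $x^Ts\le\varepsilon$ after $m\le L$ phases. If $\rho_j$ is the coupling number at the start of phase $j$, the total number of iterations is*
$$O\Big(\gamma^{-1/2}\sum_{j=1}^m\min\Big\{\sqrt n,\ \sqrt{\rho_j}\,\ln^5\frac n\gamma\Big\}\Big),$$
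*with an absolute implied constant. The $j$th term bounds the length of phase $j$.*

*Proof.* The claims about the arcs and the gap are Lemmas 4.5 and 4.6. A phase has $\min\{P_A,P_B\}$ iterations, and $P_B=O(\sqrt{n/\gamma})$. Since $r\le n$, the logarithm in $P_0$ is $O(\ln(n/\gamma))$. Hence
$$P_A=O\big(K\beta^{-2}\ln(n/\gamma)\big)=O\big(\sqrt{\ell r/\gamma}\,\ln^4(n/\gamma)\big).$$
By Lemma 3.1, $\sqrt{\ell r}\le(\ell+1)\sqrt{\rho_j}$, which completes the proof. □

## 5. Bounds on the coupling number

We now turn Theorem 4.7 into bounds in terms of the data. In this section $\gamma$ is fixed and the start lies in $N_\infty^-(\gamma)$. None of the auxiliary objects below is an input of Algorithm 1.

### 5.1. Low rank and spectral decay

**Proposition 5.1.** *Let $(x,s)\in\mathscr F^0$ and let $\Lambda$ be a nonnegative diagonal matrix.*

1. *We have $\rho(x,s)\le1+\operatorname{rank}(M-\Lambda)$.*
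2. *If $\Lambda$ is positive definite and $M-\Lambda$ is monotone, then for every integer $k\ge0$,*
$$\rho(x,s)\le1+k+\tfrac n2\,\sigma_{k+1}(H),\qquad H=\Lambda^{-1/2}(M-\Lambda)\Lambda^{-1/2}.$$

*Proof.* Let $P=(I+DMD)^{-1}$ and $P_\Lambda=(I+D\Lambda D)^{-1}$. Then $P_\Lambda$ is diagonal and
$$Q(x,s)=(2P_\Lambda-I)-2PD(M-\Lambda)DP_\Lambda.$$
This proves (1).

In case (2) the last term equals $-2(PD\Lambda^{1/2})H(\Lambda^{1/2}DP_\Lambda)$. For $u=P^Tf$,
$$\|\Lambda^{1/2}Du\|^2\le u^TDM^TDu=u^T(f-u)\le\|f\|^2/4.$$
So $\|PD\Lambda^{1/2}\|\le\frac12$, and likewise $\|\Lambda^{1/2}DP_\Lambda\|\le\frac12$. Truncating the singular value decomposition of $H$ after $k$ terms gives (2). □

If $M$ is a nonnegative diagonal matrix plus a matrix of rank $k$, Algorithm 1 therefore takes $O(\sqrt{k+1}\,L\ln^5n)$ iterations.

In case (2), suppose that $\sigma_j(H)\le Aj^{-a}$ with $A\ge1$ and $a>0$. Choosing $k=\lceil(An)^{1/(1+a)}\rceil$ gives
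$$O\big((An)^{1/(2+2a)}L\ln^5n\big)$$
iterations. For example, $\sigma_j(H)\le nj^{-3}$ gives $O(n^{1/4}L\ln^5n)$. If instead $\sigma_j(H)\le n2^{-j}$, the bound is $O(L\ln^{11/2}n)$. In both examples $H$ may be dense, nonsymmetric and of full rank.

### 5.2. Few small basic variables

The last estimate needs no assumption on ranks or spectra. Suppose that (2.1) has a feasible complementary basis. That is, exchanging $x_i$ with $s_i$ on some index set turns the linear equation into $\hat s=\hat M\hat x+\hat q$ with $\hat q\ge0$. Such a basis exists, for instance, whenever $M$ is positive definite.

**Proposition 5.2.** *Assume that all but at most $k$ components of $\hat q$ are at least $\eta>0$. Then every $(x,s)\in N_\infty^-(\gamma)$, with $\mu=x^Ts/n$, satisfies*
$$\rho(x,s)\le1+2k+4n\xi,\qquad \xi=\Big(\frac{\mu\|\hat M\|}{\gamma\eta^2}\Big)^{1/3}.$$

*Proof.* The matrix $\hat M$ is monotone. By (2.4), the exchange only changes the signs of some rows of $Q$, so it preserves $\rho$. We may assume $\hat M\ne0$.

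Monotonicity gives $\hat q^T\hat x\le n\mu$. Hence the set
$$J=\{i:\hat q_i\ge\eta,\ \hat q_i\hat x_i\le\mu/\xi\}$$
omits at most $k+n\xi$ indices. For $i\in J$,
$$\hat x_i/\hat s_i\le\hat x_i^2/(\gamma\mu)\le\xi/\|\hat M\|.$$
Let $A$ be the scaled matrix $\hat D\hat M\hat D$, with $\hat D=\operatorname{diag}\sqrt{\hat x/\hat s}$, after the rows and columns outside $J$ are set to zero. It is monotone, $\|A\|\le\xi$, and $\hat D\hat M\hat D-A$ has rank at most $2(k+n\xi)$.

So $2(I+\hat D\hat M\hat D)^{-1}-I$ differs from $I-2A(I+A)^{-1}$ by a matrix of at most that rank. Since $\|2A(I+A)^{-1}\|\le2\xi$, the claim follows. □

The number $\xi$ decreases geometrically from phase to phase. In Theorem 4.7, use the term $\sqrt n$ while $\xi\ge\ln^{-10}(n/\gamma)$, and the other term afterwards. With $\mu^0=(x^0)^Ts^0/n$, the total under the assumptions of Proposition 5.2 is
$$O\Big(\sqrt n\,\Big[\ln\Big(2+\frac{\mu^0\|\hat M\|}{\eta^2}\Big)+\ln\ln(3n)\Big]+\sqrt{k+1}\,L\ln^5n\Big).$$
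The term containing $\sqrt n$ does not depend on the accuracy. The $k$ exceptional basic variables may be arbitrarily small or zero, so strict complementarity is not required.

## 6. Concluding remarks

For every monotone LCP and fixed $\gamma\in(0,\frac12)$, the gap can be halved inside $N_\infty^-(\gamma)$ along $O(\min\{\sqrt n,\sqrt\rho\,\ln^5n\})$ ellipses, where $\rho$ is determined by the Newton matrix at the starting point. The corresponding bound is $O(n)$ in [3], and $O(\sqrt n)$ for the wide neighborhood methods of [4, 5, 6].

The result is asymptotic. The constants are large, the gap may rise by a bounded factor within a phase, and we report no numerical experiments. We leave open whether the power of $\ln n$ can be reduced, and whether the weights can be approximated using only a few extra solves with the Newton matrix.
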